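\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\Id}{\mathrm{Id}}

\title{Halpern's Rate Is Unattainable for Lipschitz Pseudocontractions\\ in Normed Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anchoring gives an $O(1/N)$ residual for nonexpansive maps in every normed space, and for monotone Lipschitz operators in Hilbert space. Both results concern Lipschitz pseudocontractions, and both follow from the same Tikhonov tracking argument. We show that the rate does not extend to Lipschitz pseudocontractions of bounded convex sets in general normed spaces. For every Lipschitz constant larger than one, every deterministic span method that stays in the domain has worst-case residual $\Omega((\log\log N)^{1/12}/N)$. The method may be fully adaptive and may know the norm and the horizon. This covers the Mann, Halpern, Ishikawa and Bruck iterations, with arbitrary memory, inner loops and restarts. A doubly logarithmic loss is the correct scale: a method in the same class attains $O(\log\log N/N)$ in every normed space. In Hilbert space the class attains $O(1/N)$.
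\end{abstract}

\section{Introduction}

Let $\Omega$ be a bounded convex subset of a normed space and let $T:\Omega\to\Omega$. We ask how small the residual
\[
r_T(x)=\norm{T(x)-x}
\]
can be made with $N$ evaluations of $T$. We assume that $T$ is Lipschitz and pseudocontractive, meaning that $F=\Id-T$ is accretive. Accretivity is the normed-space form of monotonicity, and every nonexpansive map is a pseudocontraction.

Two cases are well understood. If $T$ is nonexpansive, Halpern iteration has residual $O(1/N)$ in every norm \cite{halpern,SS}, and this order is optimal \cite{CC,PR}. In Hilbert space, anchored extragradient methods have the same rate for all monotone Lipschitz operators \cite{YR,LK}. Chen \cite{chen} derives both facts from one construction: add a vanishing Tikhonov term to the operator, run a base method, and track the regularized residual. His Picard analysis holds in any normed space, while his extragradient and Popov analyses use an inner product.

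This suggests that the general case lacks only a suitable base method. The resolvent of $F$ is nonexpansive in every norm, so an implicit method does attain $O(1/N)$. Can an explicit method match it at a constant cost per step, as extragradient does in Hilbert space?

We show that no span method working inside the domain can. An explicit method that advances quickly must leave small local errors. In a suitable norm, these errors separate nearby trajectories by the same amount on each of about $\log N$ time scales. The separation then produces larger errors. To stop this feedback, local errors must be inverse polylogarithmic in $N$, and that accuracy has a doubly logarithmic price.

\paragraph{Contributions.}
The main result, Theorem~\ref{thm:lower}, is the lower bound
\[
r_T(x_N)\ \ge\ c\,\operatorname{diam}(\Omega)\,\frac{(\varepsilon\log\log N)^{1/12}}{N}
\]
for $(1+\varepsilon)$-Lipschitz pseudocontractions. To our knowledge, the best previous lower bound was the order $1/N$ inherited from nonexpansive maps. The hard map is a nonexpansive map minus a linear accretive operator of norm at most $\varepsilon$. Two upper bounds calibrate the result. Theorem~\ref{thm:upper} shows that the optimal rate is $(\log\log N)^{\Theta(1)}/N$, and Proposition~\ref{prop:hilbert} shows that the same class of methods suffers no loss in Hilbert space. We do not determine the exact power of $\log\log N$.

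\paragraph{Organization.}
Section~\ref{sec:setup} fixes the model and reviews earlier work. Section~\ref{sec:principle} constructs the hard maps and recovers the $1/N$ bound as a prototype. Section~\ref{sec:main} proves the two theorems, and Section~\ref{sec:conclusion} lists what remains open. The appendices contain a polynomial lemma and the Hilbert case.

\section{Background and Preliminaries}\label{sec:setup}

\subsection{Problem Setup}

An operator $F$ on a subset of a real normed space is \emph{accretive} if
\[
\norm{x-y}\le\norm{x-y+\lambda(F(x)-F(y))}\qquad\text{for all }x,y\text{ and all }\lambda>0.
\]
In Hilbert space this is monotonicity. Throughout, $\Omega$ is convex with diameter $R<\infty$, the anchor $x_0$ lies in $\Omega$, and $T:\Omega\to\Omega$ is $L$-Lipschitz with $L\ge1$ and $\Id-T$ accretive.

We use two classical spaces. The \emph{Urysohn sphere} $(U,d)$ is a complete separable metric space of diameter one with the following property \cite{melleray}:
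\begin{itemize}
\item[(U)] If $q_1,\dots,q_k\in U$ and $a_1,\dots,a_k\in[0,1]$ satisfy $|a_i-a_j|\le d(q_i,q_j)\le a_i+a_j$ for all $i,j$, then some $q\in U$ has $d(q,q_i)=a_i$ for all $i$.
\end{itemize}
Fix $o\in U$. Let $\Lip_0(U)$ be the space of Lipschitz functions vanishing at $o$, and let $[q]$ denote evaluation at $q$, so that $[o]=0$. The \emph{Lipschitz-free space} $\mathcal F$ is the closed span of these evaluations in $\Lip_0(U)^*$. It is a separable Banach space \cite{weaver}.

\subsection{Base Methods}

A \emph{feasible span method} is a deterministic rule that produces $x_1,\dots,x_N$ with
\begin{equation}\label{eq:span}
x_k\in\Omega\cap\bigl(x_0+\operatorname{span}\{x_i-T(x_i):1\le i<k\}\bigr)
\end{equation}
and outputs $x_N$. The point $x_k$ may depend in any way on the normed space, on $\Omega$, $L$ and $N$, and on the values already observed.

The span condition is standard in lower bounds, and feasibility is needed for $T(x_k)$ to be defined. The class contains every general Mann process \cite{mann}
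\begin{equation}\label{eq:mann}
x_k=\pi_{k0}x_0+\sum_{i=1}^{k-1}\pi_{ki}T(x_i),\qquad \pi_{ki}\ge0,\quad\sum_{i<k}\pi_{ki}=1,
\end{equation}
with adaptively chosen weights. Examples are Halpern iteration, Ishikawa's two-query method \cite{ishikawa}, Bruck's regularized forward step \cite{bruck}, and the episodic scheme of \cite{chen}. Inner iterations count as queries.

\subsection{Related Work}

\paragraph{Nonexpansive and Lipschitz maps.}
Contreras and Cominetti \cite{CC} proved a lower bound of order $1/N$ for the processes \eqref{eq:mann} in normed spaces. In Hilbert space the exact optimal bound is known \cite{lieder,PR}, and higher-order oracles do not improve its order \cite{JR}. For Lipschitz maps without accretivity, the residual need not tend to zero; see \cite{dia25,BCL}. Bravo, Champion and Cominetti \cite{BC,BCC} express worst-case distances between Mann iterates through nested optimal transport problems and a Markov chain on pairs of indices. We build on that description. The new ingredient is an additive term in their recursion, together with the analysis of its feedback.

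\paragraph{Pseudocontractions and accretive operators.}
Chidume and Zegeye \cite{CZ} showed that Bruck's iteration has vanishing residual in every Banach space, and K\"ornlein and Kohlenbach \cite{KK} extracted polynomial rates. Davydov et al.\ \cite{DJPB} study forward and splitting methods in finite-dimensional non-Euclidean norms. Halpern iteration with inexact resolvents, used by Diakonikolas \cite{dia20} in Hilbert space, carries over to normed spaces and loses a factor $\log N$. Barriers to contractivity of individual time-stepping formulas in general norms are classical \cite{spijker}, but they do not give query lower bounds.

\paragraph{Removing logarithms in Hilbert space.}
The factor $\log N$ can be removed by anchored extragradient steps \cite{YR,LK,chen}. It can also be removed by accumulating regularization terms \cite{JLZ}, a device used in \cite{CL} as well. Appendix~\ref{app:hilbert} adapts the second approach to \eqref{eq:mann}.

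\section{Hard maps and the transport recursion}\label{sec:principle}

\subsection{The lift-and-couple principle}

Fix $\varepsilon\in(0,1/2]$ and an integer $n\ge1$. Let $\mathcal B$ be the set of tuples $(f_0,\dots,f_n)\in\Lip_0(U)^{n+1}$ such that
\begin{equation}\label{eq:ball}
\sum_{j=1}^n\Lip(f_j)\le1,\qquad \Lip\Bigl(\sum_{j=0}^n\sigma^jf_j\Bigr)\le1\quad\text{for all }\sigma\in[0,1].
\end{equation}
For $x=(x^{(0)},\dots,x^{(n)})$ in $\mathcal X=\mathcal F^{n+1}$, put
\[
\norm x=\sup_{(f_j)\in\mathcal B}\ \sum_{j=0}^n\langle f_j,x^{(j)}\rangle .
\]
This norm lies between $\max_j\norm{x^{(j)}}$ and $\sum_j\norm{x^{(j)}}$, so $\mathcal X$ is a separable Banach space. Define
\[
\Xi(q)=([q],\dots,[q]),\qquad (Ax)^{(j)}=z_jx^{(j)},\qquad z_j=\varepsilon j/n,
\]
and
\[
\Omega=\bigl\{x:\ \norm x\le2,\ x^{(0)}\in\overline{\operatorname{conv}}\{[q]:q\in U\}\bigr\},\qquad x_0=0 .
\]
In particular $R\le4$.

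\begin{lemma}[Hard maps]\label{lem:maps}
If $\Theta:\mathcal X\to U$ is nonexpansive, then $T=\Xi\circ\Theta-A$ is a $(1+\varepsilon)$-Lipschitz pseudocontraction with $T(\Omega)\subset\Omega$.
\end{lemma}

\begin{proof}
Taking $\sigma=1$ in \eqref{eq:ball} shows that $\Xi$ is nonexpansive, and hence $\norm{\Xi(q)}\le1$. The maps $(f_j)\mapsto(jf_j/n)$ and $(f_j)\mapsto(e^{-tz_j}f_j)$, $t\ge0$, preserve $\mathcal B$. Thus $\norm A\le\varepsilon$ and $\norm{e^{-tA}}\le1$. The first bound gives the Lipschitz constant. Together with $z_0=0$, it also gives $T(\Omega)\subset\Omega$.

By the second bound, $(\Id+\mu A)^{-1}=\int_0^\infty e^{-t}e^{-t\mu A}\,dt$ has norm at most one for $\mu\ge0$. For $u=x-y$ we therefore get
\[
\norm{u+\lambda(u-T(x)+T(y))}\ge\norm{(1+\lambda)u+\lambda Au}-\lambda\norm u\ge\norm u.\qedhere
\]
\end{proof}

The adversary chooses $\Theta$ so that its answers are as far apart as possible.

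\begin{lemma}[Resisting oracle]\label{lem:oracle}
For every feasible span method there is a nonexpansive $\Theta$ such that $T$ has a fixed point in $\Omega$, the iterates have the form \eqref{eq:mann}, and the points $q_k=\Theta(x_k)$ satisfy
\begin{equation}\label{eq:oracle}
d(q_k,o)=1,\qquad d(q_k,q_l)=\min\{1,\norm{x_k-x_l}\},\qquad 1\le k,l\le N .
\end{equation}
\end{lemma}

\begin{proof}
Any nonexpansive assignment $x_i\mapsto q_i$ on a finite set extends to $\mathcal X$. To add a point $x$, apply (U) with
\[
a_i=\min\bigl\{1,\ \min_j\bigl(\norm{x-x_j}+d(q_j,q_i)\bigr)\bigr\}.
\]
Repeat along a countable dense set, and then use completeness of $U$.

Answer the query $x_k$ by $\Xi(q_k)-Ax_k$, where (U) supplies a point $q_k$ satisfying \eqref{eq:oracle}. Each partial transcript is consistent with a map from Lemma~\ref{lem:maps}, so \eqref{eq:span} holds. By induction $x_k=\sum_{1\le i<k}c_iT(x_i)$ for some coefficients $c_i$. If $q_i=q_j$ then $x_i=x_j$, so we may assume that the $q_i$ in this sum are distinct. Now $x_k^{(0)}=\sum c_i[q_i]$ lies in the closed convex hull of the evaluations. Testing against a nonnegative Lipschitz bump at $q_i$ gives $c_i\ge0$. Testing against $d(\cdot,o)$ gives $\sum c_i\le1$. This proves \eqref{eq:mann}.

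Finally, choose $q_*$ at distance one from $o,q_1,\dots,q_N$, and put $x_*=(\Id+A)^{-1}\Xi(q_*)\in\Omega$. Testing the zeroth components against $1-d(\cdot,q_*)$ gives $\norm{x_*-x_k}\ge1$. We may thus set $\Theta(x_*)=q_*$ before extending. Then $T(x_*)=x_*$.
\end{proof}

Fix this run from now on. Put $q_0=o$ and $\pi_{00}=1$. Then $\pi$ is the transition matrix of a Markov chain $(K_t)$ on $\{0,\dots,N\}$, which decreases strictly until it is absorbed at $0$. We write $\pi f(k)=\sum_i\pi_{ki}f(i)$, and we regard a function on $U$ as a function of the index through $f(k)=f(q_k)$.

Let $D(k,l)=d(q_k,q_l)$, and let $W(k,l)$ be the optimal transport cost between rows $k$ and $l$ of $\pi$ for the cost $D$. By Kantorovich duality, $W(k,l)$ is the maximum of $\pi f(k)-\pi f(l)$ over $1$-Lipschitz $f\in\Lip_0(U)$. The functionals $(f,0,\dots,0)$ give
\begin{equation}\label{eq:transport}
D(k,l)\ge W(k,l),\qquad r_T(x_N)\ge r:=\sum_i\pi_{Ni}D(N,i).
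\end{equation}
The first inequality includes the index $0$, because $W\le1=D(0,k)$ for $k\ge1$. It implies that $\pi$ preserves the class of functions that are $1$-Lipschitz for $D$.

\subsection{The prototype: the bound of order $1/N$}

These inequalities already give the known lower bound \cite{CC}.

\begin{proposition}\label{prop:proto}
Let $f=D(N,\cdot)$. Then $\pi^tf(N)\le tr$ for all $t\ge0$. In particular, $r\ge1/N$.
\end{proposition}

\begin{proof}
Since $\pi^tf$ is $1$-Lipschitz,
\[
\pi^{t+1}f(N)-\pi^tf(N)=\sum_i\pi_{Ni}\bigl(\pi^tf(i)-\pi^tf(N)\bigr)\le r .
\]
Also $f(N)=0$, and $\pi^Nf(N)=f(0)=1$.
\end{proof}

Thus a method with $r\le C/N$ has a chain that survives for about $N/C$ steps, and most of these steps skip only $O(C)$ indices. So far the operator $A$ has played no role. We next use it to penalize such short steps.

\section{Main Results for Lipschitz Pseudocontractions}\label{sec:main}

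The table lists the optimal worst-case residual of feasible span methods, for fixed $L$.
\begin{center}
\begin{tabular}{lll}
\toprule
\textbf{Maps}&\textbf{Hilbert spaces}&\textbf{General normed spaces}\\
\midrule
Nonexpansive, $L=1$&$\Theta(R/N)$&$\Theta(R/N)$\\
Pseudocontractive, $L>1$&$\Theta(R/N)$&$R(\log\log N)^{\Theta(1)}/N$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{A Transport Recursion with a Source}\label{sec:source}

Fix an integer $Q\ge2$, and build $\mathcal X$ with
\[
n=Q\lceil144Q^4/\varepsilon\rceil,\qquad\text{and put}\qquad\theta=12^{-n}.
\]
Lemma~\ref{lem:poly} in Appendix~\ref{app:poly} provides a polynomial $p(\sigma)=\sum_{j=0}^n\alpha_j\sigma^j$ and a number $\Gamma\ge48Q^3$ such that
\begin{equation}\label{eq:poly}
|p|\le1\text{ on }[0,1],\qquad \theta\sum_j|\alpha_j|\le1,\qquad \sum_j\alpha_j(-z_j)^\nu=\Gamma\,\one_{\{\nu=1\}}\quad(0\le\nu\le Q).
\end{equation}

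The \emph{novelty} of an index $k\ge1$ is $\min_{i<k}D(k,i)$. Let $k^-$ be an index attaining this minimum. Given a scale $\rho\in(0,1]$, call $a\ge1$ \emph{fresh} if its novelty is at least $\rho$. The bump $\psi_a=(\rho-d(\cdot,q_a))_+$ then vanishes at all indices below $a$. Call $k$ \emph{active} if
\[
\pi^2\psi_a(k)\ge\frac{\rho}{4Q}\qquad\text{for some fresh }a\in[k-Q,k).
\]

\begin{lemma}[Labels]\label{lem:labels}
For each $\rho\in(0,1]$ there is a map $g$ from $\{0,\dots,N\}$ to itself, with $g(k)\le k$, such that
\begin{equation}\label{eq:source}
D(k,l)\ge\min\bigl\{1,\ W(k,l)+\theta\rho\,\one_{\{g(k)\ne g(l)\}}\bigr\}\qquad\text{for all }k,l .
\end{equation}
Moreover, all but at most $N/Q$ active indices $k$ satisfy $g(k)>k-Q$.
\end{lemma}

\begin{proof}
For fresh $a$ define
\[
Y_a(k)=\sum_j\alpha_j\langle\psi_a,x_k^{(j)}\rangle,\qquad\text{and let}\qquad \Delta(k,l)=\max_{a\text{ fresh}}|Y_a(k)-Y_a(l)|.
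\]
Join $k$ and $l$ by an edge when $\Delta(k,l)<3\rho$. Let $g(k)$ be the smallest index in the connected component of $k$.

\paragraph{Step 1: Different labels force extra distance.}
Let $g(k)\ne g(l)$. If one of the two indices is $0$, then $D(k,l)=1$ and \eqref{eq:source} holds. Otherwise choose a fresh $a$ with $|Y_a(k)-Y_a(l)|\ge3\rho$. Let $f$ be $1$-Lipschitz on $U$, with $\pi f(k)-\pi f(l)=W(k,l)$ and $f(q_a)=0$. Put
\[
\tilde f=\operatorname{sign}(f)\,(|f|-\rho)_+,\qquad\text{so that}\qquad|\tilde f-f|\le\rho .
\]
The functions $\tilde f$ and $\psi_a$ are $1$-Lipschitz and are never both nonzero. If $\psi_a(q)>0$ and $\tilde f(q')\ne0$, then
\[
d(q,q')\ge|f(q')|-d(q,q_a)=|\tilde f(q')|+\psi_a(q).
\]
Hence $\tilde f+\beta\psi_a$ is $1$-Lipschitz whenever $|\beta|\le1$. By \eqref{eq:poly}, the coefficients of the polynomial
\[
\sigma\mapsto(1-\theta)f+\theta\bigl(\tilde f\pm p(\sigma)\psi_a\bigr)
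\]
form an element of $\mathcal B$, once a constant is subtracted from the zeroth coefficient. Applying this element to $x_k-x_l$ with the favorable sign gives
\[
\norm{x_k-x_l}\ge W(k,l)-2\theta\rho+\theta|Y_a(k)-Y_a(l)|\ge W(k,l)+\theta\rho .
\]
Now \eqref{eq:source} follows from \eqref{eq:oracle}.

\paragraph{Step 2: Active indices are far from the past.}
By \eqref{eq:mann}, the function $\xi(k)=\langle\psi_a,x_k^{(j)}\rangle$ satisfies $\xi(0)=0$ and $\xi=\pi(\psi_a-z_j\xi)$. Therefore
\[
Y_a(k)=\sum_{\nu\ge0}\Bigl(\sum_j\alpha_j(-z_j)^\nu\Bigr)\pi^{\nu+1}\psi_a(k),
\]
where $\pi^{\nu+1}\psi_a(k)=0$ for $\nu\ge k-a$. In particular $Y_a(l)=0$ for $l\le a$. If $k$ is active with witness $a$, then \eqref{eq:poly} gives $Y_a(k)=\Gamma\pi^2\psi_a(k)\ge12Q^2\rho$. Thus
\begin{equation}\label{eq:far}
\Delta(k,l)\ge12Q^2\rho\qquad\text{if $k$ is active and }l\le k-Q .
\end{equation}

\paragraph{Step 3: Packing.}
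Let $\mathcal E$ be the set of active $k$ with $g(k)\le k-Q$. Some residue class modulo $Q$ contains at least $|\mathcal E|/Q$ of its elements. By \eqref{eq:far}, the open $\Delta$-balls of radius $6Q^2\rho$ around these elements are disjoint. Again by \eqref{eq:far}, a simple path from such a $k$ to $g(k)$ has more than $4Q^2$ edges. Its first $2Q^2$ vertices lie in the ball around $k$. Hence $2Q^2|\mathcal E|/Q\le N+1$, and so $|\mathcal E|\le N/Q$.
\end{proof}

We call $k$ \emph{sharp} if $g(k)>k-Q$, that is, if its label nearly determines it.

Choose an optimal transport plan for each pair of rows of $\pi$. This defines a Markov coupling $(K_t,K'_t)$ of two copies of the chain. For the coupling started at $(k,l)$, put
\[
e_t(k,l)=\P\bigl(g(K_t)\ne g(K'_t)\bigr).
\]
If $\varphi$ is a $[0,1]$-valued function of the label, then $|\pi^t\varphi(k)-\pi^t\varphi(l)|\le e_t(k,l)$.

\begin{lemma}[Nearby indices have similar label histories]\label{lem:couple}
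For every integer $h\ge1$,
\[
\sum_{t<h}e_t(k,l)\le\max\Bigl\{\frac1{\theta\rho},\,h\Bigr\}\,D(k,l).
\]
\end{lemma}

\begin{proof}
Let $Z_h$ count the times $t<h$ at which the two labels differ. We have $W(k,l)=\E D(K_1,K_1')$. Induction on $h$, using \eqref{eq:source} and concavity of $\min\{1,\cdot\}$, gives $D(k,l)\ge\E\min\{1,\theta\rho Z_h\}$. Since $Z_h\le h$, the right side is at least $\min\{1/h,\theta\rho\}\,\E Z_h$.
\end{proof}

\subsection{The Lower Bound}

\begin{theorem}[Residual lower bound]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. For all $\varepsilon\in(0,1/2]$ and $N\ge16$ there are a separable Banach space, a closed convex subset $\Omega$ of diameter $R\in(0,4]$, and a point $x_0\in\Omega$ such that, for every feasible span method, some $(1+\varepsilon)$-Lipschitz pseudocontraction $T:\Omega\to\Omega$ with a fixed point satisfies
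\[
r_T(x_N)\ge c\,R\,\frac{(\varepsilon\log\log N)^{1/12}}{N}.
\]
\end{theorem}

The space and the domain do not depend on the method. The bound concerns the final point alone, so it also applies to methods tuned to the horizon.

\paragraph{Proof outline.}
We apply Lemma~\ref{lem:labels} at a fine scale below $1/N$ and at a coarse scale above $1/N$. At each scale we modify the chain so that it skips queries that nearly repeat earlier ones. As long as a modified chain descends slowly, it mostly visits sharp indices.

At the fine scale, skipping is cheap, and slow descent follows from Proposition~\ref{prop:proto}. At the coarse scale, skipping is too expensive for that argument. However, its effect on the fine labels is shared among many disjoint time scales, so it is negligible on one of them. On that time scale the coarse chain also descends slowly. The coarse labels then force a large residual.

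\subsubsection{Preparatory Lemmas}

Put $\kappa=\theta/Q$ and fix a scale $\rho$. An index $k\ge1$ is \emph{stale} if its novelty is at most $\kappa\rho$, and \emph{intermediate} if it is neither stale nor fresh. Call $\rho$ a \emph{gap scale} if at most $N/Q$ indices are intermediate. Among any $Q$ scales of the form $\rho,\kappa\rho,\dots,\kappa^{Q-1}\rho$ there is a gap scale, because their sets of intermediate indices are disjoint.

A \emph{slide} replaces a stale index $i$ by $i^-$ and takes no time. The \emph{reduced chain} $(\widehat K_t)$ started at $k$ is defined as follows. To obtain $\widehat K_0$, slide from $k$ until the index is not stale. To obtain $\widehat K_{t+1}$, take one $\pi$-step from $\widehat K_t$ and then slide in the same way; these slides occur at time $t+1$. Along a trajectory, each index is the origin of at most one slide.

\begin{lemma}[Cost of sliding]\label{lem:slide}
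Let $\varphi_0,\varphi_1,\dots$ be functions of the index, finitely many of them nonzero, and put $V_u=\sum_{t\ge u}\pi^{t-u}\varphi_t$. For the reduced chain started at $k$,
\[
\E\sum_t\varphi_t(\widehat K_t)=V_0(k)+\E\sum_{u\ge0}\ \sum_{\text{slides from }i\text{ at time }u}\bigl(V_u(i^-)-V_u(i)\bigr).
\]
The same identity holds if sliding is switched off after a fixed time.
\end{lemma}

\begin{proof}
Since $V_u=\varphi_u+\pi V_{u+1}$, the $\pi$-steps telescope in expectation. Only the changes caused by slides remain.
\end{proof}

We mostly use this with $\varphi_t=\one_{\{g>s\}}$ for $t$ in a time interval, and $\varphi_t=0$ otherwise. A slide from $i$ at time $u$ then changes $V_u$ by at most $\sum_te_{t-u}(i,i^-)$, where $t\ge u$ ranges over that interval. A slide from $i\le s$ changes nothing, since labels never exceed indices.

\begin{lemma}[Most visits are sharp]\label{lem:sharp}
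If $\rho$ is a gap scale, there is a set $\mathcal S$ of at most $2N/Q$ indices with the following property. For every starting index and every integer interval $I\subset[1,N]$,
\[
\E\,\#\{t:\widehat K_t\in I\text{ and }\widehat K_t\text{ is not sharp}\}\le3|\mathcal S\cap I|+\frac{4|I|}{Q}+4 .
\]
\end{lemma}

\begin{proof}
Let $\mathcal S$ consist of the intermediate indices and the set $\mathcal E$ of active indices that are not sharp.

Start the reduced chain at an index $k\ge1$ that is not stale. Suppose that, with probability at least $1/2$, the index $\widehat K_2$ is fresh and at least $k-Q$. We claim that $k$ is active. Indeed, some fresh $a\in[k-Q,k)$ has $\P(\widehat K_2=a)\ge1/(2Q)$. Let $i_1,i_2$ be the results of the two $\pi$-steps before sliding, and let $H=\{\widehat K_1\ge k-Q\}$. Slides within $[k-Q,k]$ have total length at most $Q\kappa\rho=\theta\rho$. Both $\psi_a$ and $\pi\psi_a$ are nonnegative and $1$-Lipschitz, so
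\[
\pi^2\psi_a(k)\ge\E[\one_H\,\pi\psi_a(i_1)]\ge\E[\one_H\,\psi_a(i_2)]-\theta\rho\ge\frac{\rho}{2Q}-2\theta\rho\ge\frac\rho{4Q}.
\]

Consequently, if $\widehat K_t\in I\setminus\mathcal E$ is not sharp, then with conditional probability at least $1/2$ either $\widehat K_{t+2}$ is not fresh or $\widehat K_{t+2}<\widehat K_t-Q$. We count the times with $\widehat K_t\in I$ at which this can happen along one trajectory. At most two of them have $\widehat K_{t+2}\notin I$. At most $|\mathcal S\cap I|$ lead to an intermediate index of $I$. At most $2|I|/Q$ lead to a drop of more than $Q$ within $I$. Doubling this count and adding the at most $|\mathcal S\cap I|$ visits to $\mathcal E\cap I$ proves the lemma.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:lower}}

Let $C=\lfloor c_0(\varepsilon\log\log N)^{1/12}\rfloor$, where $c_0$ is a small absolute constant. If $C=0$, take $n=1$ and apply Proposition~\ref{prop:proto}. Assume $C\ge1$. Then $\log\log N\ge c_0^{-12}$, so $N$ exceeds any prescribed absolute constant once $c_0$ is small.

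Use the space of Section~\ref{sec:source} with $Q=10^{11}C^2$, and the map of Lemma~\ref{lem:oracle}. By \eqref{eq:transport}, it suffices to derive a contradiction from
\[
r\le C/N .
\]

\paragraph{Step 1: Two length scales and one time scale.}
Put $J=\lceil\kappa^{-2Q}\rceil$. Then $\log J=O(Qn)=O(C^{12}/\varepsilon)$. For small $c_0$ this gives
\begin{equation}\label{eq:sizes}
J\le\sqrt{\log N},\qquad Q\,3^J\le\sqrt N .
\end{equation}
Choose a fine gap scale $\rho_1$ and a coarse gap scale $\rho_2$ with
\[
\kappa^Q/N\le\rho_1\le1/N,\qquad \kappa^{-1}/N\le\rho_2\le\kappa^{-Q}/N .
\]
Write $g_1,\mathcal S_1$ and $g_2,\mathcal S_2$ for the corresponding labels and sets, and $e^{(1)}_t$ for the disagreement probabilities of $g_1$. We have
\begin{equation}\label{eq:eta}
\theta\rho_1\le1/N,\qquad Q/N\le\theta\rho_2\le J/N .
\end{equation}

If $i$ is stale at the coarse scale, Lemma~\ref{lem:couple} gives
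\[
\sum_{t<N}e^{(1)}_t(i,i^-)\le\frac{\kappa\rho_2}{\theta\rho_1}\le\frac JQ .
\]
The $J$ time intervals $[m,3m)$ with $m=Q3^j$, $0\le j<J$, are disjoint subsets of $[0,N)$. Hence one of these values of $m$ satisfies
\begin{equation}\label{eq:b}
\sum_ib_i\le\frac NQ,\qquad\text{where}\quad b_i=\one_{\{i\text{ is stale at scale }\rho_2\}}\sum_{m\le t<3m}e^{(1)}_t(i,i^-).
\end{equation}
Fix this $m$. Choose an integer $B$ such that $h=Bm$ lies in $[N/(200C),\,N/(100C)]$, which is possible by \eqref{eq:sizes}. From now on $\widehat K$ denotes the reduced chain at the fine scale. Along any trajectory its slides have total length at most $N\kappa\rho_1\le1/Q$.

\paragraph{Step 2: A small residual makes high coarse labels rare.}
Start $\widehat K$ at $N$. Proposition~\ref{prop:proto} and Lemma~\ref{lem:slide}, with the single function $\varphi_h=D(N,\cdot)$, give
\[
\E D(N,\widehat K_h)\le hr+1/Q\le1/50 .
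\]
Let $s$ be an integer median of $\widehat K_h$. Then some $l\le s$ has $D(N,l)\le1/25$. Since $D(N,0)=1$, we have $s\ge1$.

Put $\varphi=\one_{\{g_2>s\}}$. By \eqref{eq:eta} we have $1/(\theta\rho_2)\le h$. Lemma~\ref{lem:couple} therefore shows that $\sum_{t<h'}\pi^t\varphi$ is $h$-Lipschitz for every $h'\le h$. These functions vanish at $l$, so $\sum_{t<h}\pi^t\varphi(N)\le h/25$. By Lemma~\ref{lem:slide},
\[
\E\sum_{t<h}\varphi(\widehat K_t)\le\frac h{25}+\frac hQ .
\]
Let $k_j=\widehat K_{jm}$ and $G=\sum_{t<m}\pi^t\varphi$. Apply Lemma~\ref{lem:slide} to each block of $m$ times, conditionally on $k_j$. The slides in all blocks together cost at most $h/Q$. Thus
\begin{equation}\label{eq:few}
\sum_{j<B}\E\,G(k_j)\le\frac h{25}+\frac{2h}Q\le\frac h{20}.
\end{equation}

\paragraph{Step 3: From a good index, high coarse labels are common.}
Set
\[
w=10^5Cm,\qquad I_k=(k-3w,k],\qquad \beta_i=3\one_{\mathcal S_1}(i)+3\one_{\mathcal S_2}(i)+b_i .
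\]
Then $w\ge m\ge Q$ and $\sum_i\beta_i\le13N/Q$. Call an index $k$ \emph{good} if
\begin{enumerate}
\item[(i)] $k-3w\ge s$;
\item[(ii)] the fine reduced chain started at $k$ has $\P(\widehat K_{3m}>k-w)\ge9/10$;
\item[(iii)] $\sum_{i\in I_k}\beta_i\le m/10$.
\end{enumerate}
We claim that $G(k)\ge m/2$ for good $k$. In this step all chains start at $k$, and $I=I_k$.

For a trajectory, let $Z$ be the number of times $t\in[2m,3m)$ at which its fine label exceeds $k-2w$. A sharp index above $k-w$ has label above $k-2w$. Hence (ii) and Lemma~\ref{lem:sharp} give
\[
\E Z(\widehat K)\ge0.9m-3|\mathcal S_1\cap I|-4|I|/Q-4 .
\]
In Lemma~\ref{lem:slide}, only slides from $I$ affect $Z$. By Lemma~\ref{lem:couple}, each fine slide costs at most $\kappa\rho_1/(\theta\rho_1)=1/Q$. So the original chain satisfies
\[
\E Z(K)\ge\E Z(\widehat K)-|I|/Q .
\]

Let $\widetilde K$ follow the coarse reduced chain up to time $m$, and the original chain afterwards. If $u\le m$ and $t\in[2m,3m)$, then $t-u\in[m,3m)$. A coarse slide from $i$ therefore costs at most $b_i$, and
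\[
\E Z(\widetilde K)\ge\E Z(K)-\sum_{i\in I}b_i .
\]
On the other hand, $Z(\widetilde K)=0$ unless $\widetilde K_m>k-2w$. Thus
\[
m\,\P(\widetilde K_m>k-2w)\ge\E Z(\widetilde K).
\]
This is the slow descent of the coarse chain.

Now let $Z'$ be the number of times $t<m$ at which the coarse label exceeds $k-3w$. Lemma~\ref{lem:sharp} at the coarse scale gives
\[
\E Z'(\widetilde K)\ge m\,\P(\widetilde K_m>k-2w)-3|\mathcal S_2\cap I|-4|I|/Q-4 .
\]
By \eqref{eq:sizes} and \eqref{eq:eta}, $m\le1/(\theta\rho_2)$. For $Z'$, each coarse slide from $I$ therefore costs at most $1/Q$, and other slides cost nothing. Hence $\E Z'(K)\ge\E Z'(\widetilde K)-|I|/Q$. Finally, (i) gives $G(k)\ge\E Z'(K)$. Chaining these inequalities,
\[
G(k)\ge0.9m-\sum_{i\in I}\beta_i-\frac{10|I|}Q-8\ge\frac m2 .
\]

\paragraph{Step 4: Many blocks begin at good indices.}
Return to $\widehat K$ started at $N$, and consider the blocks $j<B$. We use $N\le200CBm$.

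With probability at least $1/2$ we have $\widehat K_h\ge s\ge1$. On this event $k_j\ge s+(B-j)m$, so (i) fails for at most $3w/m$ blocks. As $N$ is large, the expected number of blocks satisfying (i) is at least $2B/5$.

Along every trajectory $\sum_j(k_j-k_{j+3})\le3N$. Thus at most $3N/w$ blocks have $k_{j+3}\le k_j-w$. By the Markov property, the expected number of blocks violating (ii) is at most $30N/w\le B/10$.

The indices $k_j$ that satisfy (i) are at least $m$ apart, so each $i$ lies in at most $3w/m$ of their windows $I_{k_j}$. The number of these blocks violating (iii) is therefore at most
\[
\frac{10}m\cdot\frac{3w}m\cdot\frac{13N}Q\le\frac B{10}.
\]

The expected number of blocks with $k_j$ good is thus at least $B/5$. Step~3 now gives $\sum_{j<B}\E\,G(k_j)\ge h/10$, which contradicts \eqref{eq:few}.\qed

\subsection{An Anchored Method with a Doubly Logarithmic Loss}

We now check that Theorem~\ref{thm:lower} has the right scale. For the analysis we may assume that $\Omega$ is complete, since $T$ extends to the completion. For an anchor $b\in\Omega$, the regularized map
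\[
y\mapsto\Bigl(1-\frac1{2L}\Bigr)b+\frac1{2L}T(y)
\]
is a $\frac12$-contraction of $\Omega$. Its fixed point $\mathcal J(b)$ solves $y+F(y)/(2L-1)=b$, so $\mathcal J$ is nonexpansive by accretivity. Let $\mathcal J_M(b)$ be the result of $M$ Picard steps started at $b$. Then
\begin{equation}\label{eq:inner}
\norm{\mathcal J_M(b)-\mathcal J(b)}\le2^{-M}\norm{b-\mathcal J(b)},\qquad r_T(\mathcal J_M(b))\le4L\norm{b-\mathcal J(b)}.
\end{equation}

The anchor will average the past over all dyadic time scales. Put $S=\lceil\log_2N\rceil$ and $M=6+\lceil2\log_2S\rceil$. Define a distribution of lags $\tau$ as follows. For each $j=1,\dots,S$, with probability $1/(S2^j)$ the lag is uniform on $\{1,\dots,2^j\}$. With the remaining probability it equals $1$. Set $y_k=x_0$ for $k\le0$, and for $k\ge1$ let
\begin{equation}\label{eq:method}
b_k=\delta_kx_0+(1-\delta_k)\,\E\,y_{k-\tau},\qquad y_k=\mathcal J_M(b_k),\qquad\delta_k=\min\{1,8/k\}.
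\end{equation}
The expectation is a fixed convex combination, so this is a deterministic process of the form \eqref{eq:mann}.

\begin{theorem}[Residual upper bound]\label{thm:upper}
In every normed space, the iterates \eqref{eq:method} satisfy $r_T(y_k)\le240LR/k$ for $1\le k\le N$. Hence, for $N\ge16$, a feasible span method attains
\[
r_T(x_N)=O\Bigl(\frac{LR\log\log N}{N}\Bigr).
\]
\end{theorem}

\paragraph{Proof outline.}
We follow the progress--drift--bias pattern of \cite{chen}, but track all lags at once. The bound on the distance per unit lag decreases slightly as the lag grows. Averaging trades a short lag for a longer one, and the saving pays for the inner errors. The idea of propagating a concave modulus of continuity is borrowed from \cite{KNV}.

\begin{proof}
Let $\omega(m)=2-\min\{1,\lceil\log_2m\rceil/S\}\in[1,2]$. We prove by induction on $k\le N$ that
\begin{equation}\label{eq:modulus}
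\norm{y_k-y_{k-m}}\le\frac{16Rm\,\omega(m)}k\quad(m\ge1),\qquad\norm{b_k-\mathcal J(b_k)}\le\frac{60R}k .
\end{equation}
The diameter bound gives both claims when $k\le16$, and gives the first when $m\ge k/16$. Assume $k>16$ and $m<k/16$, and write $l=k-m$.

\paragraph{Step 1: Progress from averaging.}
For $i\ge2$ we have $\P(\tau=i)\le4/(3Si^2)$. Also $\sum_{i=1}^{k-1}1/i\le S$. Therefore
\[
\E\frac{\one_{\{\tau<k\}}}{k-\tau}\le\frac1k+\frac1{k(k-1)}+\frac4{3Sk}\sum_{i=2}^{k-1}\frac1{i(k-i)}\le\frac1k+\frac5{k^2}.
\]
Terms with $\tau\ge k$ do not contribute to $\E(y_{k-\tau}-y_{l-\tau})$. Applying the induction hypothesis term by term bounds the norm of this vector by $16Rm\,\omega(m)(1/k+5/k^2)$.

One component of the mixture admits a better estimate. Choose $j$ with $2m\le2^j<4m$, so that $j\le S$ and $\omega(2^j)=\omega(m)-1/S$. Cancelling common terms gives
\[
2^{-j}\sum_{i=1}^{2^j}(y_{k-i}-y_{l-i})=2^{-j}\sum_{i=1}^m(y_{k-i}-y_{k-i-2^j}).
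\]
The right side has norm at most $16R\,\omega(2^j)\sum_{i=1}^m1/(k-i)$. Since $1/(k-i)$ increases with $i$, this improves the termwise bound for that component by at least $16Rm/(Sk)$. The component has weight at least $1/(4Sm)$, so
\[
\norm{\E(y_{k-\tau}-y_{l-\tau})}\le\frac{16Rm\,\omega(m)}k\Bigl(1+\frac5k\Bigr)-\frac{4R}{S^2k}.
\]

\paragraph{Step 2: Drift of the anchor weight.}
We have
\[
b_k-b_l=(1-\delta_k)\,\E(y_{k-\tau}-y_{l-\tau})+(\delta_l-\delta_k)(\E\,y_{l-\tau}-x_0).
\]
The last term has norm at most $9Rm/k^2$. Since $(1-8/k)(1+5/k)\le1-3/k$ and $1-\delta_k\ge1/2$, it follows that
\begin{equation}\label{eq:anchors}
\norm{b_k-b_l}\le\frac{16Rm\,\omega(m)}k-\frac{2R}{S^2k}.
\end{equation}

\paragraph{Step 3: Bias and inner errors.}
Since $\E(\tau-1)\le1/2$, the induction hypothesis gives
\[
\norm{b_k-y_{k-1}}\le\frac{8R}k+\frac{16R}{k-1}\le\frac{25R}k .
\]
By \eqref{eq:inner}, $\norm{y_{k-1}-\mathcal J(b_{k-1})}\le R/k$. By \eqref{eq:anchors} with $m=1$, $\norm{\mathcal J(b_{k-1})-\mathcal J(b_k)}\le32R/k$. Adding these three bounds proves the second claim in \eqref{eq:modulus}. As $2^M\ge64S^2$, we then obtain
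\[
\norm{y_k-y_l}\le\norm{b_k-b_l}+2^{-M}\,60R\Bigl(\frac1k+\frac1l\Bigr)\le\frac{16Rm\,\omega(m)}k .
\]
This closes the induction, and \eqref{eq:inner} gives the residual bound. Taking $k=\lfloor(N-1)/M\rfloor$ proves the last assertion.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The rate $O(1/N)$ survives either the passage from Hilbert to normed spaces or the passage from nonexpansive maps to Lipschitz pseudocontractions. For feasible span methods it does not survive both. No choice of base method, anchor placement or regularization schedule within this class avoids a power of $\log\log N$.

Two questions remain open. The optimal power lies between $1/12$ and $1$, and we expect it to be $1$. Also, the lower bound uses the domain to force nonnegative weights in \eqref{eq:mann}. It does not cover methods that project onto the domain, or that use negative weights on an operator defined on the whole space, as the extragradient variants of \cite{chen} do. We do not know whether such methods can reach $O(1/N)$ in every norm.

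\appendix

\section{A Polynomial Lemma}\label{app:poly}

\begin{lemma}\label{lem:poly}
Let $\ell=\lceil144Q^4/\varepsilon\rceil$ and $n=Q\ell$. There is a polynomial $p$ of degree at most $n$ satisfying \eqref{eq:poly} with $\Gamma=\varepsilon\ell/(3Q)\ge48Q^3$.
\end{lemma}

\begin{proof}
The Chebyshev identity shows that $v(\sigma)=\sin^2(\ell\arccos\sqrt\sigma)$ is a polynomial of degree $\ell$. It maps $[0,1]$ into itself, and $v(1)=0$. For $\sigma\le1$ close to $1$,
\[
-\log\sigma=H(v(\sigma)),\qquad\text{where}\quad H(v)=-\log\cos^2\bigl(\ell^{-1}\arcsin\sqrt v\bigr).
\]
The Taylor series of $-\log\cos x$ in $x^2$ and of $(\arcsin\sqrt v)^2$ in $v$ have nonnegative coefficients. The same is therefore true of $H$. Its Taylor polynomial $H_Q$ of degree $Q$ satisfies, on $[0,1]$,
\[
0\le H_Q\le H(1)=-\log\cos^2\frac\pi{2\ell}\le\frac3{\ell^2}.
\]
Put $p=(\ell^2/3)\,H_Q\circ v$. Then $|p|\le1$ on $[0,1]$. As $t\downarrow0$,
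\[
\sum_j\alpha_je^{-z_jt}=p(e^{-\varepsilon t/n})=\frac{\ell^2\varepsilon}{3n}\,t+O(t^{Q+1}).
\]
Comparing Taylor coefficients gives the last condition in \eqref{eq:poly}.

By the Bernstein--Walsh inequality, a polynomial of degree at most $n$ that is bounded by one on $[0,1]$ is bounded by $(3+\sqrt8)^n$ on the ellipse $|\sigma|+|\sigma-1|\le3$. This ellipse contains the unit disc. Cauchy's estimates give $\sum_j|\alpha_j|\le(n+1)6^n\le12^n$.
\end{proof}

\section{The Hilbert Case}\label{app:hilbert}

The following argument combines Ishikawa's step \cite{ishikawa} with accumulative regularization \cite{JLZ,CL}. It shows that feasibility alone causes no loss.

\begin{proposition}\label{prop:hilbert}
For fixed $L$, a process of the form \eqref{eq:mann} attains $r_T(x_N)=O(R/N)$ in every Hilbert space.
\end{proposition}

\begin{proof}
We may assume that $\Omega$ is closed. For $\mu>0$ and $c\in\Omega$, let
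\[
T'=\frac{T+\mu c}{1+\mu},\qquad G=\Id-T'.
\]
Then $G$ is $(1+L)$-Lipschitz and strongly monotone with modulus $\delta=\mu/(1+\mu)$. It has a zero $z\in\Omega$. Indeed, if $\mu\ge2L-1$ then $T'$ is a contraction. Otherwise $z$ is the fixed point of the contraction $y\mapsto\mathcal J(\gamma c+(1-\gamma)y)$, where $\gamma=\mu/(2L-1)$.

Put $\beta=1/(2+2L)$ and $\alpha=\beta/4$. The Ishikawa step for $T'$ is
\[
y=x-\beta G(x),\qquad x^+=(1-\alpha)x+\alpha T'(y)=x-\alpha v,\qquad v=\beta G(x)+G(y).
\]
We have $\norm{G(y)-G(x)}\le\norm{G(x)}/2$. Together with monotonicity, this gives
\[
\norm v\le2\norm{G(x)},\qquad\langle v,x-z\rangle\ge\beta\delta\norm{x-z}^2+\tfrac\beta2\norm{G(x)}^2 .
\]
Thus $\norm{x^+-z}^2\le(1-2\alpha\beta\delta)\norm{x-z}^2$, and $O(L^2/\delta)$ steps divide the distance to $z$ by four.

Fix an integer $J\ge0$ and let $u_0=x_0$. For $j=0,\dots,J$, let $z_j$ be the zero of
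\[
F_j=F+\sum_{i\le j}2^{i-J}(\,\cdot-u_i).
\]
This operator is a positive multiple of some $G$ as above, with $\mu\ge2^{j-J}$. Run Ishikawa steps from $u_j$ to obtain $u_{j+1}$ with $\norm{u_{j+1}-z_j}\le\norm{u_j-z_j}/4$. The total cost is $O(L^22^J)$.

Monotonicity of $F_j$ gives $\langle z_{j+1}-z_j,\,z_{j+1}-u_{j+1}\rangle\le0$. Hence both of these vectors have norm at most $\norm{u_{j+1}-z_j}$, which by induction is at most $4^{-j-1}R$. It follows that $\norm{z_J-u_i}\le2\cdot4^{-i}R$, and so $\norm{F(z_J)}\le4\cdot2^{-J}R$. By Lipschitz continuity, $r_T(u_{J+1})\le(5+L)2^{-J}R$. Choose $J$ as large as the budget allows.
\end{proof}

\end{document}
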